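# Undecidability of the Iteration of Strictly Efficient Points for a Polyhedral Norm in Dimension Five

Claude

*Autonomous unpublished manuscript*

A norm on $\mathbb R^5$, whose unit ball is a rational polytope, is constructed for which no algorithm decides whether the iterated sets of strictly efficient points of a finite rational set become stationary. Membership in the smallest superset left unchanged by this operation is undecidable too. The norm may be taken arbitrarily close to the Euclidean norm or to the $l^\infty$-norm, for which one step always suffices. A polyhedral norm on $\mathbb R^3$ and a four-point set whose iterates never become stationary are also given.

## INTRODUCTION

A point $x$ of a normed space is strictly efficient with respect to a set $A$ when no other point is at least as close as $x$ to every point of $A$. These points form a set $c(A)$ containing $A$. Beauzamy and Maurey [1] call them minimal points, and call a set optimal when it coincides with its set of minimal points; see also [3, 6].

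Durier and Michelot [5] describe $c(A)$ by means of cones $Q_\delta$, when $A$ is compact and the norm belongs to a class containing all polyhedral norms. They deduce the closure property $c(c(A))=c(A)$, and a representation of $c(A)$ as a hull, in three cases:

(i) every two-dimensional space;

(ii) $\mathbb R^n$ with the $l^\infty$-norm;

(iii) $\mathbb R^3$ with the $l^1$-norm.

In a Hilbert space $c(A)$ is the closed convex hull of $A$, so the same conclusions hold. The planar description has since been applied to Pareto peeling [2].

For any polyhedral norm there are only finitely many cones $Q_\delta$, and each is a finite union of polyhedral cones. One might therefore expect a weak form of these results for all such norms: that finitely many repetitions of $c$ give an optimal set, or at least that the smallest optimal set containing a finite set has an effective description. We show that both expectations are false.

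The first fails in dimension three, the lowest dimension allowed by (i). The second fails in dimension five. There we construct one rational polyhedral norm for which the iterates of $c$ reproduce, step by step, the computations of a machine with an undecidable halting problem. Whether the iteration stops is then undecidable, even for rational sets with a fixed number of points. So is membership of the origin in the smallest optimal superset. We know of no earlier undecidability result for this operator. Our results concern strict efficiency only, and decidability in dimensions three and four is left open.

We rely on Minsky's theorem on two-counter machines [8]. Simulation of machines by piecewise linear maps is classical [7]. Closer to our construction are the signal machines of Durand-Lose [4], which compute by intersecting rays of finitely many directions. There the collision rules are prescribed freely and signals can be erased. Here no point ever disappears, every point emits every ray, and the rules must come from a norm.

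Definitions are collected in Section 1. In Section 2 we build norms for which strict efficiency is tested along prescribed rays, and we give the three-dimensional example. A system of rays is associated with a machine in Section 3. The main theorem is proved in Section 4.

## 1. DEFINITIONS AND PRELIMINARY RESULTS

### 1.1. Notations

We put $\mathbb N=\{0,1,2,\dots\}$. A *power of two* is a number $2^n$ with $n\in\mathbb Z$.

A norm on $\mathbb R^d$ is *rational polyhedral* if it is the maximum of finitely many linear forms with rational coefficients. A seminorm is *unconditional* if it is invariant under changes of sign of the coordinates. It is then a nondecreasing function of the absolute value of each coordinate.

A finite set $T\subset\mathbb R^N$ *positively spans* $\mathbb R^N$ if for every $z\ne0$ some $t\in T$ satisfies $(t,z)<0$. For $N=2$ this requires at least three elements.

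### 1.2. Iterates and Optimal Hull

For a nonempty subset $A$ of a real normed space $(X,|\cdot|)$, let
$$c(A)=\{x\in X:\ \forall y\ne x,\ \exists a\in A,\ |a-x|<|a-y|\}.$$
We say that $y$ *dominates* $x$ if $y\neq x$ and $|a-y|\le|a-x|$ for all $a\in A$. Thus $c(A)$ consists of the undominated points. Clearly $A\subset c(A)$, and $A\subset A'$ implies $c(A)\subset c(A')$.

**DEFINITION 1.1.** Put $c^0(A)=A$ and $c^{k+1}(A)=c(c^k(A))$. The iteration of $A$ *stops* if $c^{k+1}(A)=c^k(A)$ for some $k$, and the least such $k$ is its *length*. The *optimal hull* $h(A)$ is the intersection of all sets $M\supset A$ with $c(M)=M$.

**PROPOSITION 1.1.** *The set $h(A)$ is optimal and contains every $c^k(A)$. If all the sets $c^k(A)$ are finite, then $h(A)$ is finite if and only if the iteration of $A$ stops.*

*Proof.* By monotonicity, an optimal set containing $A$ contains $c(h(A))$ and every $c^k(A)$. If the iteration stops, its last term is optimal and so equals $h(A)$. Otherwise the union of the iterates is infinite. ∎

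### 1.3. Two-Counter Machines

A *machine* consists of a finite set of states and a finite set of *transitions* $(q,q',r,\varepsilon)$, where $q,q'$ are states, $r\in\{1,2\}$ and $\varepsilon\in\{-1,0,1\}$. A *configuration* is a triple $(q,n_1,n_2)$ with $q$ a state and $n_1,n_2\in\mathbb N$.

The transition $(q,q',r,\varepsilon)$ *applies* to $(q,n_1,n_2)$ in three cases: $\varepsilon=1$; $\varepsilon=-1$ and $n_r\ge1$; $\varepsilon=0$ and $n_r=0$. It produces a *successor*, in which $q$ is replaced by $q'$ and $n_r$ by $n_r+\varepsilon$. The machine is *deterministic* if at most one transition applies to each configuration. For a set $\mathcal C$ of configurations, $\mathcal C^+$ denotes $\mathcal C$ together with all successors of its elements.

**THEOREM 1.1** (Minsky [8, Chap. 14]). *There is a deterministic machine, with states $q_0,q_f$ and no transition leaving $q_f$, such that the set of $n\in\mathbb N$ for which $(q_f,0,0)$ can be reached from $(q_0,n,0)$ is not recursive.*

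This is the usual undecidability of halting, with final instructions added to empty the counters.

A machine is *simple* if no transition joins a state to itself and any two states are joined by at most one transition, both orientations being counted. We may assume the machine of Theorem 1.1 simple. Indeed, replace each transition by a path through two new states, which performs the original operation, then adds $1$ to the first counter, then subtracts it.

Let $\mathcal C_n$ be the set of configurations of this machine reachable from $(q_0,n,0)$.

**COROLLARY 1.1.** *The set of $n$ for which $\mathcal C_n$ is finite is not recursive.*

*Proof.* If $\mathcal C_n$ is infinite, it does not contain $(q_f,0,0)$. If it is known to be finite, it can be listed by running the machine until it halts or repeats a configuration. A test for finiteness would therefore contradict Theorem 1.1. ∎

## 2. STRICT EFFICIENCY ALONG PRESCRIBED RAYS

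### 2.1. An Extension of the Norm

Let $(V,\|\cdot\|)$ be a finite-dimensional normed space. Let $\mathcal R$ be a finite subset of $(V\setminus\{0\})\times\mathbb R^N$ with $\mathcal R=-\mathcal R$. When $(u,t)\in\mathcal R$, we call $u$ a *direction* and $t$ a *colour* of $u$. For $x\in V$ and $A\subset V$, the set of colours seen from $x$ is
$$T(x,A)=\{t:\ x+\tau u\in A\text{ for some }(u,t)\in\mathcal R\text{ and some }\tau>0\}.\tag{2.1}$$

Assume that linear forms $p_u$ are given, one for each direction, with $p_{-u}=-p_u$ and
$$p_u(v)\le\|v\|,\quad\text{with equality exactly when }v=\tau u,\ \tau\ge0.\tag{2.2}$$
Let $\nu$ be a seminorm on $X=V\times\mathbb R^N$ such that $\nu(v,0)<\|v\|$ for $v\neq0$. Assume that $\nu$ is a norm or that the colours span $\mathbb R^N$. Then
$$|(v,z)|=\max\Big\{\|v\|,\ \nu(v,z),\ \max_{(u,t)\in\mathcal R}\big(p_u(v)+(t,z)\big)\Big\}\tag{2.3}$$
is a norm on $X$. We identify $V$ with $V\times\{0\}$, and write $c_V$ for the operator of $V$ and $c$ for that of $X$.

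**THEOREM 2.1.** *For every nonempty compact set $A\subset V$,*
$$c(A)=A\cup\{x\in c_V(A):\ T(x,A)\text{ positively spans }\mathbb R^N\}.$$

*Proof.* We have $|(v,0)|=\|v\|\le|(v,z)|$. Hence a point $(v,z)$ with $z\ne0$ is dominated by $(v,0)$, and $c(A)\subset c_V(A)$. Now let $x\in c_V(A)\setminus A$ and $T=T(x,A)$.

Suppose that $T$ does not positively span $\mathbb R^N$. Choose $z\ne0$ with $(t,z)\ge0$ for all $t\in T$, and consider the terms of (2.3) at $(a-x,-\lambda z)$, for $a\in A$ and $\lambda>0$. Those with $t\in T$ are at most $\|a-x\|$. Those with $t\notin T$, and the term $\nu$, are strictly less than $\|a-x\|$ when $\lambda=0$, by (2.2) and because $x\notin A$. By compactness this remains true for all $a\in A$ when $\lambda$ is small. Then $(x,\lambda z)$ dominates $x$.

Suppose that $T$ positively spans $\mathbb R^N$ and that $y=(v,z)$ dominates $x$. Then $\|a-v\|\le\|a-x\|$ for all $a\in A$, so $v=x$ and $z\ne0$. Choose $(u,t)\in\mathcal R$ and $a=x+\tau u\in A$ with $\tau>0$ and $(t,z)<0$. We obtain
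$$|a-y|\ge p_u(\tau u)-(t,z)>|a-x|,$$
a contradiction. ∎

*Remark 2.1.* The cones of [5] are $Q_\delta=\{x:\ |x-\lambda\delta|>|x|\text{ for all }\lambda>0\}$. For $\delta=(0,z)$, the set $Q_\delta\cap V$ consists of $0$ and the rays whose direction has a colour $t$ with $(t,z)<0$. The proof of the closure property in [5, Theorem 4.1] requires convex cones, and it is this convexity that (2.3) destroys.

### 2.2. An Example in Dimension Three

**THEOREM 2.2.** *Let $\mathbb R^3$ carry the norm*
$$\max\big\{|x|+|y|+|2x-y|+|x-2y|,\ \ |4x-3y|+|z|,\ \ |4y-3x|+|z|\big\}.$$
*The iteration of $A=\{(0,0,0),(2,1,0),(1,2,0),(3,3,0)\}$ does not stop.*

*Proof.* This norm is of the form (2.3), with $V=\mathbb R^2$ normed by the first expression, $N=1$ and $\nu=0$. The directions are $\pm(1,0)$ and $\pm(0,1)$, each with both colours $\pm1$. Condition (2.2) follows from $4x-3y=x+(2x-y)+(x-2y)$ and from the symmetric identity.

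Let $P$ be the parallelogram $\mathrm{co}(A)$. The unit ball of $V$ is an octagon, whose vertices divide the plane into eight sectors. By [5, Theorem 4.2], $v\in c_V(A)$ if and only if $A-v$ meets every union of three consecutive closed sectors. The lines $y=2x$ and $x=2y$ bound four closed cones, made alternately of one and of three sectors. Every union of three consecutive sectors contains one of these cones. If $v\in P$, then $A-v$ meets all four, so $P\subset c_V(A)$.

In a normed plane, the strictly efficient points of a compact set lie in its convex hull [5, Corollary 4.1]. Thus $c_V(A')=P$ for every compact $A'$ with $A\subset A'\subset P$. By Theorem 2.1, $c(A')$ is the compact set of points of $P$ having the same abscissa or the same ordinate as a point of $A'$.

The two coordinates of a nonzero point of $P$ are positive, and their ratio lies in $[\frac12,2]$. By induction, both coordinates of every nonzero point of $c^k(A)$ are at least $2^{-k}$. Also by induction, $c^k(A)$ contains $2^{-k}(2,1)$ and $2^{-k}(1,2)$. Hence the iterates are all distinct. ∎

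## 3. THE RAYS ASSOCIATED WITH A MACHINE

A simple machine is fixed throughout this section. We first represent it in a space of large dimension, and then project into $\mathbb R^3$.

### 3.1. Blocks and Directions

Let $\Gamma$ be the vector space over $\mathbb Z/5\mathbb Z$ with basis
$$S=\{s(q,i):\ q\text{ a state},\ i=1,2,3\}.$$
It is a finite group, in which a sum of two or three elements of $S$ determines its terms up to order.

Let $(e_\gamma)_{\gamma\in\Gamma}$ be the canonical basis of $\mathbb R^\Gamma$, and put
$$W=\mathbb R^\Gamma\times\mathbb R^\Gamma\times\mathbb R^\Gamma\times\mathbb R^8.$$
The four components of $x\in W$ are written $x_0,x_1,x_2,x_3$. Let $F\subset W$ be the canonical basis of the last factor, and put
$$\Lambda=\{2^{-n}e_\gamma:\ n\in\mathbb Z,\ \gamma\in\Gamma\}\cup\{0\},\qquad \Omega=\Lambda\times\Lambda\times\Lambda\times\{0\}.$$

Let $x\in\Omega$ and $r\in\{0,1,2\}$. If $x_r=2^{-n}e_\gamma$, we put $n_r(x)=n$ and $\gamma_r(x)=\gamma$. If $x_r=0$, we put $n_r(x)=\infty$. When $x_1$ and $x_2$ are nonzero, let
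$$\sigma(x)=\gamma_1(x)+\gamma_2(x).$$

We use three subsets of $\{x\in\Omega:\ n_0(x)=0\}$:

(i) $\Omega^+$, where $n_1$ and $n_2$ belong to $\mathbb N\cup\{\infty\}$;

(ii) $Z$, the part of $\Omega^+$ where $n_1$ or $n_2$ is infinite;

(iii) $\Omega^-$, where one of $n_1,n_2$ equals $-1$ and the other belongs to $\mathbb N\cup\{\infty\}$.

**DEFINITION 3.1.** The *block* of the configuration $(q,k_1,k_2)$ is the set of $x\in\Omega^+$ such that
$$n_1(x)=k_1,\qquad n_2(x)=k_2,\qquad \sigma(x)\in\{s(q,1),s(q,2),s(q,3)\}.$$
The union of the blocks of the elements of $\mathcal C$ is denoted by $[\mathcal C]$.

The blocks are disjoint and have $3|\Gamma|^2$ points each. The set $\Omega^+$ is compact and its points outside $Z$ are isolated, so $[\mathcal C]\cup Z$ is always compact. Since the state is stored in the sum $\sigma$, it can be changed by a move in either of the factors $1$ and $2$.

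Put $t_1=(1,0)$, $t_2=(0,1)$ and $t_3=(-1,-1)$. These vectors positively span $\mathbb R^2$.

**DEFINITION 3.2.** Let $(q,q',r,\varepsilon)$ be a transition, let $i,j\in\{1,2,3\}$, and put $d=s(q,i)-s(q',j)$. For all $\beta,\gamma\in\Gamma$, the vector $u\in W$ with
$$u_r=2^\varepsilon e_{\gamma+d}-e_\gamma,\qquad
u_0=\begin{cases}e_{\beta+d}-e_\beta&\text{if }\varepsilon=0,\\ 0&\text{if }\varepsilon\ne0,\end{cases}$$
and with its other components zero, is a *forward direction*, of *shift* $d$ and colour $t_i$. The vector $-u$ is a *backward direction*, of shift $-d$ and colour $-t_i$.

A shift has the form $s-s'$ with $s\ne s'$ in $S$, and it determines the ordered pair $(s,s')$. As the machine is simple, it also determines the transition, the orientation and the colour. This gives the following property.

**(P)** Every nonzero component of a positive multiple of a direction has the form $\alpha e_{\gamma'}-\alpha'e_\gamma$, with $\gamma\ne\gamma'$ and $\alpha,\alpha'>0$. The shift is $\gamma'-\gamma$. It determines the colour and the ratio $\alpha/\alpha'$, which is a power of two.

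In particular, positively proportional directions have the same colour. For $x\in W$ and $Y\subset W$, we define $T(x,Y)$ by (2.1), with these directions and colours. We say that $x$ *sees* $a$ if $a-x$ is a positive multiple of a direction.

### 3.2. Points from Which Three Colours Are Seen

**LEMMA 3.1.** *If $x\in W\setminus\Omega$, then $T(x,\Omega\cup F)$ has at most two elements.*

*Proof.* The last component of every direction is zero. If $x_3\ne0$, then $x$ sees at most one point of $\Omega\cup F$, and hence at most one colour.

Suppose $x_3=0$. Then $x$ sees no point of $F$, and $\xi=x_r\notin\Lambda$ for some $r\le2$. If $x+\tau u\in\Omega$ with $\tau>0$, the vector $v=\tau u_r$ is nonzero and $\xi+v\in\Lambda$. By (P), $v$ determines the colour of $u$. It suffices to show that at most two vectors $v$ can occur.

Write $v=\alpha e_{\gamma'}-\alpha'e_\gamma$ as in (P). Then
$$\xi=\lambda e_\kappa-\alpha e_{\gamma'}+\alpha'e_\gamma,$$
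where $\kappa\in\Gamma$ and $\lambda$ is zero or a power of two. There are two cases.

(a) Suppose $\lambda>0$ and $\kappa\notin\{\gamma,\gamma'\}$. Then $\xi$ has three nonzero coordinates. The negative one has index $\gamma'$, and one of the two positive ones has index $\gamma$. Since $-v$ is the restriction of $\xi$ to $\{\gamma,\gamma'\}$, there are at most two possibilities.

(b) Otherwise the support of $\xi$ lies in $\{\gamma,\gamma'\}$ and contains $\gamma$. If it were $\{\gamma\}$, we would have $\alpha=\lambda$ and $\xi=\alpha'e_\gamma$, so that $\xi\in\Lambda$ by (P). The support is therefore $\{\gamma,\gamma'\}$. By (P) and the symmetry of the set of directions, this pair determines the line $\mathbb Rv$. The line $\xi+\mathbb Rv$ lies in the plane of $e_\gamma,e_{\gamma'}$ and meets each of its two axes once. Again there are at most two possibilities.

The size of the support of $\xi$ decides which case occurs, and the lemma follows. ∎

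**PROPOSITION 3.1.** *Let $\mathcal C$ be a set of configurations, and let $Y$ be either $F\cup[\mathcal C]$ or $F\cup[\mathcal C]\cup Z$.*

(1) *If $x\in[\mathcal C^+]\setminus[\mathcal C]$, then $T(x,Y)$ contains $t_1,t_2,t_3$.*

(2) *If $x\in W$ and $T(x,Y)$ has at least three elements, then $x\in Y\cup[\mathcal C^+]\cup\Omega^-$.*

*Proof.* (1) The point $x$ lies in the block of the successor of some $(q,k_1,k_2)\in\mathcal C$ under a transition $(q,q',r,\varepsilon)$. Let $\sigma(x)=s(q',j)$. For each $i$, take the direction $u$ of Definition 3.2 with $\gamma=\gamma_r(x)$ and $\beta=\gamma_0(x)$. Then $x+2^{-k_r-\varepsilon}u$ belongs to the block of $(q,k_1,k_2)$. When $\varepsilon=0$, this uses $k_r=0$.

(2) By Lemma 3.1, $x\in\Omega$. Let $a=x+\tau u\in Y$, with $u$ a direction and $\tau>0$. Then $a\in\Omega^+$. The components $a_r$ and $x_r$ are nonnegative and have at most one nonzero coordinate each. Hence, whenever $u_r\ne0$,
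$$a_r\text{ is the positive part of }\tau u_r,\qquad x_r\text{ is its negative part}.\tag{3.1}$$

It follows that $x$ and $a$ have the same zero components and that $n_0(x)=0$. Moreover, in passing from $a$ to $x$, at most one of $n_1,n_2$ changes, and it changes by one. So $x\in\Omega^+\cup\Omega^-$. If $x\in Z$, then $a\in Z$; in that case $Y$ contains $Z$, and $x\in Y$. We may therefore assume $x\in\Omega^+\setminus Z$. Every point of $Y$ seen from $x$ then lies in $[\mathcal C]$.

Let $s-s'$ be the shift of $u$, and let $s''=\sigma(a)\in S$. Exactly one of $u_1,u_2$ is nonzero, so (3.1) gives
$$\sigma(x)+s=s'+s''.\tag{3.2}$$

Suppose $\sigma(x)\notin S$. Then $s\notin\{s',s''\}$. Any other relation $\sigma(x)+\tilde s=\tilde s'+\tilde s''$ of this kind gives
$$s'+s''+\tilde s=\tilde s'+\tilde s''+s,$$
whence $\tilde s=s$ and $\tilde s'\in\{s',s''\}$. At most two shifts occur, and so at most two colours, contrary to the hypothesis.

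Thus $\sigma(x)=s(q',j)$ for some $q'$ and $j$. Since $s\ne s'$, (3.2) forces $s'=\sigma(x)$ and $s=\sigma(a)$. In particular, every backward direction leading from $x$ to $Y$ has the colour $-t_j$. As three colours are seen, we may choose $u$ forward.

This direction belongs to a transition $(q,q',r,\varepsilon)$, and $a$ lies in the block of a configuration $(q,k_1,k_2)\in\mathcal C$. By (3.1), $n_r(x)=k_r+\varepsilon$ and $n_{3-r}(x)=k_{3-r}$. If $\varepsilon=-1$, then $k_r\ge1$ because $x\in\Omega^+$. If $\varepsilon=0$, the component $0$ gives $\tau=1$, and the component $r$ then gives $k_r=0$. So the transition applies, and $x$ lies in the block of the successor. ∎

### 3.3. Projection into Dimension Three

Let $D_R$ be the set of sums of at most $R$ numbers of the form $\pm2^n$, $n\in\mathbb Z$. The directions, and the differences of points of $\Omega\cup F$, have all their coordinates in $D_2$.

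**DEFINITION 3.3.** A linear map $\pi:W\to\mathbb R^3$ is *faithful* if it preserves the linear independence of every system of at most three vectors with coordinates in $D_2$.

A faithful map is injective on $\Omega\cup F$ and annihilates no direction. Faithfulness consists of infinitely many conditions, and we need to satisfy them with a rational matrix.

**LEMMA 3.2.** *The faithful maps contain a dense open set of linear maps.*

*Proof.* We first show that the countable set $D_R$ is closed. In a shortest representation of a nonzero element the exponents are distinct, and if the leading term is $\pm2^n$, the term $\mp2^{n-1}$ is absent. The element then has absolute value at least $2^{n-1}$. Along a bounded sequence in $D_R$ the exponents are therefore bounded above. On a subsequence the number of terms is fixed, and each term is constant or tends to zero. Hence every limit belongs to $D_R$.

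An independent system of fewer than three vectors can be completed by basis vectors, so it suffices to treat triples. Let $w_1,w_2,w_3$ be independent, with coordinates in $D_2$. The Cauchy–Binet formula gives
$$\det(\pi w_1,\pi w_2,\pi w_3)=\sum_I\pi_I\,\omega_I=:\Phi(\pi,\omega),$$
where $\pi_I$ and $\omega_I$ are the $3\times3$ minors of $\pi$ and of $(w_1,w_2,w_3)$. The family $\omega$ is nonzero and its entries lie in $D_{48}$. After multiplication by a power of two, it belongs to the countable compact set
$$\mathcal K=\{\omega:\ \omega_I\in D_{48}\text{ for all }I,\ \ 1\le\max_I|\omega_I|\le2\}.$$

For each $\omega\in\mathcal K$ the polynomial $\Phi(\cdot,\omega)$ is nonzero, as is seen by taking coordinate projections. Consider the set of $\pi$ such that $\Phi(\pi,\omega)\ne0$ for all $\omega\in\mathcal K$. It is dense because $\mathcal K$ is countable, and open because $\mathcal K$ is compact. Its elements are faithful. ∎

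For a faithful $\pi$, we take as directions in $\mathbb R^3$ the vectors $\pi u$, each with the colour of $u$. Clearly $T(x,Y)\subset T(\pi x,\pi Y)$. The next lemma is a converse.

**LEMMA 3.3.** *Let $\pi$ be faithful, $Y\subset\Omega\cup F$ and $y\in\mathbb R^3$. If $T(y,\pi Y)$ has at least three elements, there is $x\in W$ with $\pi x=y$ and $T(x,Y)=T(y,\pi Y)$.*

*Proof.* Consider all triples $(a,u,\tau)$ with $a\in Y$, $u$ a direction of $W$, $\tau>0$ and $\pi(a-\tau u)=y$. We show that $a-\tau u$ is the same point for all of them; this point is the required $x$.

Take two triples $(a,u,\tau)$ and $(a',u',\tau')$ with $u,u'$ independent. The vectors $\pi(a-a')$, $\pi u$, $\pi u'$ are dependent. By faithfulness, $a-a'$ lies in the plane spanned by $u$ and $u'$. The vector $(a-\tau u)-(a'-\tau'u')$ lies in this plane and in the kernel of $\pi$. It is zero, since $\pi u$ and $\pi u'$ are independent.

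Proportional directions have equal or opposite colours. As three colours occur, two of the triples have independent directions. The direction of any other triple is independent of at least one of these two, which completes the proof. ∎

## 4. UNDECIDABILITY OF THE CLOSURE AND OF THE HULL

### 4.1. Simulation of a Machine

We identify $\mathbb R^3$ with $\mathbb R^3\times\{0\}\subset\mathbb R^5$.

**THEOREM 4.1.** *Let a simple machine, an unconditional norm $\nu_0$ on $\mathbb R^5$ and $\theta\in\,]0,1[$ be given. There exist a rational polyhedral norm $|\cdot|$ on $\mathbb R^5$, with*
$$(1-\theta)\nu_0\le|\cdot|\le(1+\theta)\nu_0,$$
*and a rational faithful map $\pi:W\to\mathbb R^3$, such that:*

(1) *$c\big(\pi(F\cup[\mathcal C])\big)=\pi(F\cup[\mathcal C^+])$ for every finite set $\mathcal C$ of configurations;*

(2) *$\pi(F\cup[\mathcal C]\cup Z)$ is optimal whenever $\mathcal C^+=\mathcal C$.*

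*Proof.* *The projection.* Let $\pi_0$ send all basis vectors of the factors $0$, $1$, $2$ of $W$ to $(0,0,0)$, $(4,0,0)$, $(0,4,0)$ respectively. Let it send $F$ onto the eight points $(\pm6,\pm6,\pm6)$. By Lemma 3.2, choose a rational faithful $\pi$ whose entries differ from those of $\pi_0$ by less than $1/10$. With $K_\rho=[-\rho,\rho]^3$, we have
$$\pi\Omega^+\subset K_5,\qquad \pi F\subset K_7,\qquad \pi\Omega^-\cap K_7=\varnothing.\tag{4.1}$$
Indeed, the coordinates of a point of $\pi\Omega^+$ are at most $4.3$ in absolute value, while a point of $\pi\Omega^-$ has a coordinate at least $7.6$.

*The norm.* Approximate $\nu_0$ by an unconditional rational polyhedral norm $\nu$. Choose a finite set $L$ of rational linear forms on $V=\mathbb R^3$, invariant under changes of sign of the coordinates. We require it to contain the coordinate forms and, for each direction $w=\pi u$, two independent forms vanishing at $w$. For a rational $\eta>0$, put
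$$\|v\|=\nu(v,0)+\eta\sum_{\ell\in L}|\ell(v)|.$$
This norm is the sum of an unconditional seminorm and a positive multiple of the $l^1$-norm. It is therefore strictly increasing in each $|v_i|$.

For each direction $w$, choose a rational linear form $p'_w\le\nu(\cdot,0)$ with equality at $w$, in such a way that $p'_{-w}=-p'_w$. Put
$$p_w=p'_w+\eta\sum_{\ell\in L}\operatorname{sgn}(\ell(w))\,\ell,\qquad\text{where }\operatorname{sgn}0=0.$$
Then $p_w\le\|\cdot\|$, with equality at $w$. Equality at $v$ forces $\ell(v)=0$ whenever $\ell(w)=0$. So $v$ is a multiple of $w$, and necessarily a nonnegative one. Thus (2.2) holds.

Define $|\cdot|$ on $V\times\mathbb R^2$ by (2.3), with the directions $\pi u$ and their colours multiplied by $\eta$. This factor does not affect positive spanning, and we omit it from the notation $T$. The norm is rational polyhedral. Since $\nu(v,0)\le\nu(v,z)$, it tends to $\nu$ uniformly on bounded sets as $\eta\to0$. The required bounds hold when $\nu$ is close to $\nu_0$ and $\eta$ is small.

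*Strict efficiency in $V$.* We claim that
$$K_5\subset c_V(A)\subset K_7\qquad\text{whenever }\pi F\subset A\subset K_7.\tag{4.2}$$
A point outside $K_7$ is dominated by the point obtained by truncating its coordinates to $[-7,7]$. Now let $x\in K_5$ and $y\in V\setminus\{x\}$. Since $\pi F-x$ meets every open octant, some $a\in\pi F$ satisfies
$$|a_i-y_i|=|a_i-x_i|+|x_i-y_i|\qquad(i=1,2,3).$$
Then $\|a-y\|>\|a-x\|$, which proves (4.2).

*Conclusion.* Let $Y=F\cup[\mathcal C]$ with $\mathcal C$ finite, or $Y=F\cup[\mathcal C]\cup Z$ with $\mathcal C$ arbitrary. The set $\pi Y$ is compact, and (4.2) applies to it. Both assertions follow from
$$c(\pi Y)=\pi\big(Y\cup[\mathcal C^+]\big).\tag{4.3}$$

Let $x\in[\mathcal C^+]\setminus[\mathcal C]$. Then $\pi x\in K_5\subset c_V(\pi Y)$, and $T(\pi x,\pi Y)$ contains $t_1,t_2,t_3$ by Proposition 3.1(1). Theorem 2.1 gives $\pi x\in c(\pi Y)$.

Conversely, let $y\in c(\pi Y)\setminus\pi Y$. By Theorem 2.1 and (4.2), $y\in K_7$ and $T(y,\pi Y)$ has at least three elements. By Lemma 3.3 and Proposition 3.1(2), $y=\pi x$ with $x\in Y\cup[\mathcal C^+]\cup\Omega^-$. The first set is excluded by the choice of $y$, and the last by (4.1). This proves (4.3). ∎

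### 4.2. The Main Theorem

**THEOREM 4.2.** *Every unconditional norm on $\mathbb R^5$, in particular the Euclidean norm and the $l^\infty$-norm, can be approximated arbitrarily well by a rational polyhedral norm with the following property. There are rational vectors $a_1,\dots,a_m,b_1,\dots,b_m$ such that the $m$-point sets*
$$A_n=\{a_i+2^{-n}b_i:\ 1\le i\le m\},\qquad n\in\mathbb N,$$
*satisfy:*

(1) *Every $c^k(A_n)$ is a finite set of rational points.*

(2) *The set of $n$ for which the iteration of $A_n$ stops, or equivalently for which $h(A_n)$ is finite, is not recursive.*

(3) *No recursive function of $n$ bounds the lengths of those iterations which stop.*

(4) *The set of $n$ for which $0\in h(A_n)$ is not recursive.*

*Proof.* Apply Theorem 4.1 to the simple machine of Section 1.3. Let $b$ be the image under $\pi$ of a point of the block of $(q_f,0,0)$. Put
$$A'_n=\pi\big(F\cup[\{(q_0,n,0)\}]\big),\qquad A_n=A'_n-b.$$
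These sets have the announced form, with $m=8+3|\Gamma|^2$. The operators $c$ and $h$ commute with translations, so we may work with $A'_n$.

Let $\mathcal C_{n,k}$ be the set of configurations reached from $(q_0,n,0)$ in at most $k$ steps. By Theorem 4.1(1),
$$c^k(A'_n)=\pi\big(F\cup[\mathcal C_{n,k}]\big).$$
This gives (1). As $\pi$ is injective on $\Omega\cup F$, the iteration stops exactly when $\mathcal C_n$ is finite. Corollary 1.1 and Proposition 1.1 then give (2).

If a recursive function $f$ bounded the lengths, finiteness of $\mathcal C_n$ could be decided by comparing $\mathcal C_{n,f(n)}$ with $\mathcal C_{n,f(n)+1}$. This proves (3).

Finally, $\mathcal C_n^+=\mathcal C_n$. Proposition 1.1 and Theorem 4.1(2) give
$$\pi\big(F\cup[\mathcal C_n]\big)\subset h(A'_n)\subset\pi\big(F\cup[\mathcal C_n]\cup Z\big).$$
By injectivity, $b\in h(A'_n)$ if and only if $(q_f,0,0)\in\mathcal C_n$. Assertion (4) follows from Theorem 1.1. ∎

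*Remark 4.1.* For the polyhedral norms in cases (i)–(iii) of the Introduction, the results of [5] provide a finite family $\mathcal Q$ of cones such that, for every compact $A$,
$$h(A)=\{x:\ A\cap(x+Q)\ne\varnothing\text{ for all }Q\in\mathcal Q\}.$$
For the norms of Theorem 4.2, no finite family of convex or semialgebraic cones has this property, even for finite $A$. Otherwise the real numbers $\lambda$ with $0\in h(\{a_i+\lambda b_i:1\le i\le m\})$ would form a finite union of intervals. The set in (4) would then be finite or cofinite.

*Remark 4.2.* Give $X\times\mathbb R^j$ the norm $|x|+|z|_1$. A nonempty subset of $X$ has the same strictly efficient points in this space as in $X$. Hence the conclusion of Theorem 2.2 holds for a polyhedral norm in every finite dimension at least three. Likewise, assertions (1)–(4) of Theorem 4.2 hold for a rational polyhedral norm in every finite dimension at least five.
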